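# What an Arbitrary Smooth Observable Reconstructs in a Generic Network of Maps with a Hyperbolic SRB Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay embedding theorems apply to generic observation functions, but an experimenter has one particular sensor and cannot check that it is generic. We remove this hypothesis for invertible $C^2$ maps with an ergodic hyperbolic SRB measure, at the price of a null set and an infinite delay window. The map has a prescribed interaction graph, with self-dependence allowed, and satisfies explicit conditions on its periodic orbits, which we prove to be generic. We show that the past of *every* $C^1$ observable almost surely determines the state of one upstream subsystem, and that this subsystem determines the time series up to finitely many possibilities. For a strongly connected graph, every $C^1$ observable with infinitely many values on the support therefore determines the whole state. If each strongly connected component has a positive conditional Lyapunov exponent, then cross-mapping between arbitrary single-variable sensors of this kind recovers the transitive closure of the graph. The results apply to Hénon attractors for a positive-measure set of parameters. They fail for Hölder observables of any exponent below one.

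**Key words.** state space reconstruction, Takens' theorem, convergent cross-mapping, upper set, SRB measure, joining, observability

**AMS subject classifications.** 37C40, 37D25, 37C20, 37M10, 93B07

## 1. Introduction

What we know about an ecosystem or a neural circuit usually comes from a few instruments whose response the analyst did not choose. An instrument may saturate, fold its input, or react only in a small part of phase space. State space reconstruction tries to recover the system from delayed readings of such an instrument. Convergent cross-mapping [20] then compares reconstructions to decide which variables drive which.

Cummins, Gedeon, and Spendlove [5] gave this practice a mathematical framework. They indexed the autonomous subsystems of a network by the upper sets of its interaction graph, and attached to each upper set a generic class of observables that reconstruct it. They concluded that the transitive closure of the graph can be recovered under two hypotheses: the sensors lie in the generic classes, and the subsystems are "fully resolved," that is, distinguishable from one another. As they point out, the first hypothesis cannot be tested, because a recorded series cannot be perturbed. Their theory leaves open what an observable outside the generic classes reconstructs. It might be a quotient of the dynamics unrelated to the network.

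Genericity of the observable is also assumed by Takens [21], by Sauer, Yorke, and Casdagli [18], and by Stark [19] for forced systems. Barański, Gutman, and Śpiewak [1] discard a null set, as we do, but still perturb the observable. A second line of work fixes the observable and perturbs the network [4, 10], so that the set of good systems depends on the observable. Systems for which all nonconstant continuous observables work are called universally observable, and examples exist [15]. A system containing a horseshoe is never one of them, since an observable can vanish on two periodic orbits.

We show that a single generic class of systems works for all smooth observables at once, in the almost sure sense. Our setting is an invertible $C^2$ map with an ergodic hyperbolic Sinai–Ruelle–Bowen (SRB) measure, the standard model of an observable chaotic attractor [22]. Call a strongly connected component *chaotic* if it has a positive conditional Lyapunov exponent.

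- Suppose that distinct periodic orbits and distinct components share no multipliers (condition N1). Then every $C^1$ observable is equivalent, up to a finite ambiguity, to exactly one upper set generated by chaotic components (Theorem 4.3). In the strongly connected case, every $C^1$ observable with infinitely many values on the support determines the state almost surely (Corollary 4.4).
- Under a further condition N2 on periodic orbits, every such observable of a single variable sees all chaotic components upstream of that variable (Theorem 4.5). Cross-mapping then gives the transitive closure whenever all components are chaotic (Corollary 4.6).
- Conditions N1 and N2 are generic for every interaction graph, when self-dependence is allowed (Theorem A.1).

We know of no earlier reconstruction theorem for generic chaotic systems that covers all smooth observables.

Transversality cannot give such a result, since there is no observable to perturb. We study instead the pairs of points with the same time series. An entropy argument shows that such pairs are abundant along unstable manifolds. A shadowing argument closes them up into pairs of periodic orbits with a common multiplier, to which N1 applies. Two ideas are borrowed. The common kernel of the differentials of a family of functions appears in the rigidity theory of Gogolev and Rodriguez Hertz [8], where a conjugacy is given in advance. The passage from self-joinings to factors follows Rudolph [17].

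Our conclusions are measurable rather than topological, and in general they require infinitely many delays. We do not treat autonomous flows or noninvertible maps.

Section 2 sets up the notation. Section 3 studies observables along unstable manifolds, without any genericity assumption. Section 4 contains the main results, and section 5 gives examples and counterexamples. Genericity is proved in the appendix.

## 2. Upper sets and observables

### 2.1. Preliminaries

The phase space $X$ is the torus $\mathbb T^n$ or a compact box in $\mathbb R^n$. For a box, maps take values in $\mathbb R^n$, and all periodic orbits and supports of measures are required to lie in the interior.

Fix a directed graph $\mathcal{IG}$ on $\{1,\dots,n\}$ and put $I(i)=\{i\}\cup\{j:j\to i\}$. A map $f$ is *admissible* if each $f_i$ depends only on the variables in $I(i)$. A *component* is a strongly connected component of $\mathcal{IG}$. A set $U$ of variables is an *upper set* if $I(i)\subset U$ for all $i\in U$. We write $U(i)$ and $U(C)$ for the smallest upper sets containing a variable $i$ or a component $C$.

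The coordinate projection onto an upper set satisfies $\pi_U\circ f=f_U\circ\pi_U$ for a map $f_U$. For $2\le\ell\le\infty$, let $\mathcal D^\ell$ be the set of admissible $C^\ell$ maps for which every $f_U$, including $f$ itself, is an embedding. This set is open among admissible maps. An embedding of a box extends to a diffeomorphism of the sphere, so the ergodic theory of closed manifolds applies in both cases.

The matrix $Df^m$ is block triangular. Its diagonal block $D_Cf^m$ for the component $C$ depends only on the variables in $U(C)$.

### 2.2. Chaotic components

Throughout sections 2–4, $f\in\mathcal D^2$ and $\mu$ is a *hyperbolic SRB measure*. This means that $\mu$ is an ergodic invariant probability, has no zero Lyapunov exponent and at least one positive one, and has absolutely continuous conditional measures on the unstable manifolds $W^u(x)$. We write $\Lambda=\operatorname{supp}\mu$, denote the Oseledets splitting by $E^u\oplus E^s$, and use $d^u$ for distance within an unstable manifold.

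**Definition 2.1.** Let $u_C$ be the number of positive Lyapunov exponents of the cocycle $D_Cf$ over $\mu$, that is, of positive conditional exponents in the sense of [16]. The component $C$ is *chaotic* if $u_C>0$. For an upper set $U$, let $U^*$ be the union of the sets $U(C)$ over the chaotic components $C\subset U$. We call $U$ *essential* if $U=U^*$.

### 2.3. Time series and their kernels

An *observable* is a $C^1$ map $h$ from $X$ to a Euclidean space. Its time series is
$$\Psi_h(x)=(h(f^tx))_{t\in\mathbb Z},\qquad x\in\Lambda .$$
We regard $\pi_U$ as an observable, embedding each circle in the plane if $X$ is a torus.

**Definition 2.2.** An observable $g$ *determines* $h$ if $\Psi_h$ is almost everywhere a measurable function of $\Psi_g$. It determines $h$ *up to finite ambiguity* if the conditional law of $\Psi_h$ given $\Psi_g$ almost surely has finite support.

Define
$$K_h(x)=\{v\in E^u(x): D(h\circ f^t)(x)v=0\text{ for all }t\in\mathbb Z\},$$
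and use the same formula at hyperbolic periodic points. The bundle $K_h$ is invariant, so its codimension in $E^u$ is almost everywhere a constant $k(h)$, the *rank* of $h$. Inclusions between these bundles are meant almost everywhere unless a point is named. Thus $K_g\subset K_h$ if and only if the pair $(g,h)$ has the same rank as $g$. We abbreviate $K_U=K_{\pi_U}=E^u\cap\ker D\pi_U$.

**Lemma 2.3.** *The rank of $\pi_U$ is $\sum_{C\subset U}u_C$. For upper sets $U$ and $V$, we have $K_U\subset K_V$ if and only if $V^*\subset U$.*

*Proof.* The exponents of a block triangular cocycle are those of its diagonal blocks. Applied to the invariant bundle $\ker D\pi_U$, this gives $\dim K_U=\sum_{C\not\subset U}u_C$. Since $K_U\cap K_V=K_{U\cup V}$, the inclusion holds exactly when every chaotic component of $V$ lies in $U$. ∎

## 3. Observations along unstable manifolds

### 3.1. Results from smooth ergodic theory

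A measurable partition $\xi$ is an *unstable partition* if $f^{-1}\xi$ refines $\xi$, almost every $\xi(x)$ is a relatively compact neighborhood of $x$ in $W^u(x)$, and the partitions $f^{-j}\xi$ increase to the partition into points. We write $\operatorname{ent}$ for Kolmogorov–Sinai entropy.

**Theorem 3.1** (Ledrappier–Strelcyn [13]; Ledrappier–Young [14, sections 3.1, 5, and 6.1]). *For an ergodic measure $m$ of a $C^2$ diffeomorphism $f$, unstable partitions exist, and each satisfies $H_m(f^{-1}\xi\mid\xi)=\operatorname{ent}(m)$. If $m$ is SRB, its conditional measure on almost every $\xi(x)$ is equivalent to the volume of $W^u(x)$ restricted to $\xi(x)$.*

In particular, a $\mu$-null set meets almost every unstable manifold in a set of zero volume, and almost every unstable manifold lies in $\Lambda$.

Call a point *regular* if it belongs to the invariant set of full measure on which Lyapunov charts exist. Given a set $\Lambda_0$, a *$\delta$-chain* is a sequence $(x_t)_{t\in\mathbb Z}$ of regular points with $x_t=f(x_{t-1})$ except at a set $J$ of jump times. For $t\in J$, the points $x_t$ and $f(x_{t-1})$ must lie in $\Lambda_0$ and within $\delta$ of each other.

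**Theorem 3.2** (Pesin–Katok shadowing; see [11] and [2, Chapter 15]). *There are compact sets $\Lambda_0$ of regular points, with measure arbitrarily close to one, on which $E^u\oplus E^s$ is continuous and for which there are constants $M_0,\lambda>0$ with the following property.*

*For $0<\eta<1/2$ and all sufficiently small $r>0$, there is $\delta_0>0$ such that each $\delta$-chain with $\delta\le\delta_0$ has a shadow $z$. Whenever $x_t\in\Lambda_0$, it also has a $C^1$ disc*
$$D_t=\{f^tz+v+\gamma_t(v):v\in E^u(x_t),\ |v|<r\},$$
*where $\gamma_t$ takes values in $E^s(x_t)$, $\gamma_t(0)=0$, and $\|D\gamma_t\|\le\eta$. These assignments commute with time shifts and satisfy the following.*

(a) *For all $t$, $|f^tz-x_t|\le M_0\delta e^{-\lambda\operatorname{dist}(t,J)}$. For $w\in D_t$ and $s\ge0$,*
$$|f^{-s}w-f^{t-s}z|\le M_0e^{-\lambda s}|w-f^tz|.$$

(b) *If two chains agree on $[-N,N]$, their shadows are within $M_0e^{-\lambda N}$. If a sequence of chains agrees with a given chain on intervals exhausting $\mathbb Z$, their discs converge in $C^1$ to the discs of that chain.*

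(c) *If the chain has period $m$, then $z$ is a hyperbolic fixed point of $f^m$, and $D_t$ is open in $W^u(f^tz)$.*

(d) *If $x_t=f^tx$ for all $t<0$, then $D_t$ is open in $W^u(f^tx)$.*

This is the Hadamard–Perron theorem [12, Theorem 6.2.8] read in Lyapunov charts chosen continuously on $\Lambda_0$. In these charts a chain becomes a sequence of maps that are $C^1$ close to uniformly hyperbolic block diagonal matrices and fix the origin except at the jumps.

Only finitely many observables occur in each argument below. We call a regular point $x$ *typical* if $W^u(x)\subset\Lambda$ and their ranks take the almost sure values at $x$ and at almost every point of $W^u(x)$. Typical points form an invariant set of full measure. Rank is lower semicontinuous, so for typical $x$,
$$\operatorname{rank}\big(D\Psi_h|_{T_zW^u(x)}\big)\le k(h)\quad\text{for every }z\in W^u(x).\tag{1}$$

### 3.2. Tracking

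Fix $L\ge2$ bounding the norms of the derivatives and the Lipschitz constants of $f^{\pm1}$ on $\Lambda$. The next lemma says that a point whose readings stay close to those of a shadow can be kept close to that shadow without changing its time series.

**Lemma 3.3.** *Let $y_*\in\Lambda_0$ be typical, and let $G$ consist of $k(h)$ scalar coordinates of $\Psi_h$ whose differentials are independent on $E^u(y_*)$. There is a constant $M_1$ such that, for sufficiently small $\eta$, neighborhood $O$ of $y_*$, and $r$, one can find $\rho\in(0,r/2)$ and $\delta_1\in(0,\delta_0]$ with the following property.*

*Let $(y_t)$ be a $\delta_1$-chain with shadow $z$, such that $y_t=f^ty$ for $t<0$ with $y$ typical. Let $t_0<\dots<t_N$ be times at which $y_t\in\Lambda_0\cap O$. Let $w\in W^u(y)$ and put $e_j=|G(f^{t_j}w)-G(f^{t_j}z)|$. Suppose that*
$$d^u(f^{t_0}w,f^{t_0}z)\le\rho,\qquad M_1L^{t_{j+1}-t_j}e_j\le\rho\quad(j<N).\tag{2}$$
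*Then some $w'\in D_{t_N}$ satisfies $\Psi_h(w')=\Psi_h(f^{t_N}w)$ and $d^u(w',f^{t_N}z)\le M_1e_N$.*

*Proof.* Choose a linear map $P$ such that the derivative of $\Theta=(G,P)$ is invertible on $E^u(y_*)$. When $O,\eta,r,\delta_1$ are small, the derivative of $\Theta$ along each disc $D_{t_j}$ is uniformly close to this invertible map. Hence $\Theta$ is a $C^1$ coordinate system on $D_{t_j}$ with uniform bi-Lipschitz constants. Its image contains a ball of radius proportional to $r$ about $\Theta(z_j)$, where $z_j=f^{t_j}z$.

Suppose that $d^u(w_j,z_j)\le\rho$. For small $\rho$, the point $w_j$ lies in $D_{t_j}$ and $\Theta(w_j)$ lies in that ball. The segment from $\Theta(w_j)$ to $(G(w_j),P(z_j))$ then lifts to a curve in $D_{t_j}$ on which $G$ is constant. By (1), the differentials of all coordinates of $\Psi_h$ along the disc are combinations of those of $G$. So $\Psi_h$ is constant on the curve. Its endpoint $w_j'$ satisfies
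$$\Psi_h(w_j')=\Psi_h(w_j),\qquad d^u(w_j',z_j)\le M_1|G(w_j)-G(z_j)|.$$

Start from $w_0=f^{t_0}w$ and set $w_{j+1}=f^{t_{j+1}-t_j}w_j'$. Inductively $\Psi_h(w_j)=\Psi_h(f^{t_j}w)$, so $|G(w_j)-G(z_j)|=e_j$. By (2), $d^u(w_{j+1},z_{j+1})\le\rho$. Take $w'=w_N'$. ∎

The first condition in (2) holds whenever $t_0$ is sufficiently negative, because $w$ and $z$ lie on one unstable manifold. For the second we need to control return times.

**Lemma 3.4.** *Let $T$ be an invertible ergodic transformation of a probability space, and let $\Gamma$ have positive measure. There are $M_2\ge1$ and a set $\Gamma'\subset\Gamma$ of positive measure such that any two consecutive times $s<s'$ at which the orbit of a point of $\Gamma'$ visits $\Gamma$ satisfy*
$$L^{s'-s}\le M_2e^{\lambda|s|/2}.$$

*Proof.* Almost every orbit visits $\Gamma$ with positive asymptotic frequency in both time directions. Hence $s'-s=o(|s|)$, and the inequality holds with a finite constant depending measurably on the point. ∎

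We call $\Gamma'$ a *base* for $\Gamma$. In our applications it can be shrunk to any diameter without changing $M_2$.

### 3.3. Kernels and finite ambiguity

**Proposition 3.5.** *Let $g$ and $h$ be observables.*

(a) *$g$ determines $h$ up to finite ambiguity if and only if $K_g\subset K_h$.*

(b) *$\Psi_g$ is almost everywhere a measurable function of the past $(g\circ f^s)_{s\le0}$.*

*Proof.* Suppose that $K_g\not\subset K_h$. On a small cube about a typical point of an unstable manifold, choose $C^1$ coordinates whose first $k(g)$ entries come from $\Psi_g$ and whose next entry comes from $\Psi_h$. By (1), $\Psi_g$ depends only on the first $k(g)$ entries. Finite ambiguity would confine the next entry, almost everywhere, to a finite set determined by those entries. This contradicts Fubini's theorem.

Now suppose that $K_g\subset K_h$, and put $\Psi=\Psi_{(g,h)}$. Apply Lemma 3.3 to $(g,h)$ at a typical point in the support of $\mu|_{\Lambda_0}$. We may choose $G$ among the coordinates of $g\circ f^s$ with $s\le s_0$, for some $s_0\ge0$. Let $\Gamma$ be the set of typical points in $\Lambda_0\cap O$, and let $A$ be a base for $\Gamma$ of small diameter $\delta$. Fix a metric for the product topology on $\Psi(\Lambda)$. We claim that there are $\varepsilon_t\to0$ such that
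$$\operatorname{dist}(\Psi x,\Psi x')\le\varepsilon_t\quad\text{whenever }x,x'\in f^tA\text{ have the same }g\text{-past}.\tag{3}$$

Write $x=f^ty$ and $x'=f^ty'$, with $t\ge s_0$. Consider the chain $(y_s)$ that follows $y'$ for $s<0$ and $y$ for $s\ge0$, and let $z$ be its shadow. For $s\le t-s_0$ we have $G(f^sy')=G(y_s)$, and therefore
$$|G(f^sy')-G(f^sz)|=O(\delta e^{-\lambda|s|}).$$
By Lemma 3.4, condition (2) holds for $w=y'$ along the visits to $\Gamma$ from the remote past up to time $t-s_0$, provided that $\delta$ is small.

Let $s$ be the last of these visits. Lemma 3.3 gives $w'$ with $\Psi(w')=\Psi(f^sy')$ and $|w'-f^sy|=O(e^{-\lambda s})$. Lemma 3.4 gives $L^{t-s}\le L^{s_0}M_2e^{\lambda s/2}$. Thus $f^{t-s}w'$ has the same series as $x'$ and lies within $O(e^{-\lambda s/2})$ of $x$. The same inequality shows that $s\to\infty$ uniformly as $t\to\infty$. Uniform continuity of $\Psi$ now proves (3).

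Let $a=E[1_A\mid\Psi_g]$ and $a_t=a\circ f^{-t}$, so that $a_t$ is the conditional probability of $f^tA$. Almost surely $a_t\ge\mu(A)$ for infinitely many $t>0$. By (3), the conditional law of $\Psi$ given $\Psi_g$ assigns mass at least $\mu(A)$ to sets of arbitrarily small diameter, so it has an atom. The conditional mass of the point $\Psi(x)$ is an invariant function of $x$, and is therefore a positive constant. Hence the conditional law has finite support, which proves (a).

For (b), take $h=g$. Let $x,x'$ have law $\mu$, share the same $g$-past, and be conditionally independent given that past. Put $\Delta=\operatorname{dist}(\Psi x,\Psi x')$. Conditioning on the two full series and using (3) gives
$$E[a_t(x)a_t(x')\Delta]\le\varepsilon_t.$$
By martingale convergence, the $L^2$ distance from $a_t$ to its conditional expectation given the past tends to zero. So $a_t(x)-a_t(x')\to0$ in $L^2$, and $E[a_t(x)^2\Delta]\to0$. Averaging over $t$ and applying the ergodic theorem, we get $E[a^2]\,E[\Delta]=0$. Thus $\Delta=0$ almost surely. ∎

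### 3.4. Points with the same time series

Fix an observable $h$, and put
$$T=f\times f,\qquad Z=\{(x,y)\in\Lambda\times\Lambda:\Psi_h(x)=\Psi_h(y)\}.$$
The set $Z$ is closed and $T$-invariant. A *joining* is a $T$-invariant probability with both marginals equal to $\mu$.

**Lemma 3.6.** *Let $\nu$ be an ergodic joining with $\nu(Z)=1$. For $\nu$-almost every $(x,y)$, the set*
$$S(x,y)=\{z\in W^u(x):(z,w)\in Z\text{ for some }w\in W^u(y)\}$$
*is dense in the manifold $W^u(x)$.*

*Proof.* Let $\xi$ be an unstable partition for $\mu$. Then $\zeta=\xi\times\xi$ is one for $(T,\nu)$. Regard $\xi$ as a partition of $X\times X$ through the first coordinate, whose $\sigma$-algebra we call $\mathcal X$. Write $\xi_j=T^{-j}\xi$ and $\zeta_j=T^{-j}\zeta$. Theorem 3.1 and the chain rule give
$$m\operatorname{ent}(\nu)=H(\zeta_m\mid\zeta)=H(\xi_m\mid\zeta)+\sum_{j=1}^mH(\zeta_1\mid\zeta\vee\xi_j).$$
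The summands decrease to $H(\zeta_1\mid\zeta\vee\mathcal X)$. For every finite partition $\mathcal P$ coarser than $\zeta_1$,
$$H(\mathcal P\mid\zeta\vee\mathcal X)\le H\Big(\mathcal P\ \Big|\ \bigvee_{j\ge1}T^j\mathcal P\vee\mathcal X\Big)\le\operatorname{ent}(\nu)-\operatorname{ent}(\mu),$$
where the last step is the Abramov–Rokhlin formula for relative entropy [7]. Taking the supremum over $\mathcal P$, we conclude that
$$\liminf_{m\to\infty}\tfrac1mH(\xi_m\mid\zeta)\ge\operatorname{ent}(\mu).\tag{4}$$

Let $\mathcal T$ be the intersection of the completed $\sigma$-algebras of $\xi\vee\zeta_{-j}$ over $j\ge0$. For each $l\ge1$,
$$H(\xi_{ml}\mid\zeta)=\sum_{j=0}^{m-1}H(\xi_l\mid\xi\vee\zeta_{-jl})\le mH(\xi_l\mid\mathcal T).$$
By (4), $H(\xi_l\mid\mathcal T)\ge l\operatorname{ent}(\mu)=H(\xi_l\mid\xi)$. Since $\mathcal T$ refines $\xi$, equality holds, and $\xi_l$ is conditionally independent of $\mathcal T$ given $\xi$. Letting $l\to\infty$, we find that the law of $x$ given $\mathcal T$ is the conditional measure $\mu_x^\xi$ of $\mu$ on $\xi(x)$.

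For $B$ in a countable base of open sets of $X$, consider the event
$$E_B=\{(x,y):S(x,y)\cap\xi(x)\cap B=\emptyset\}.$$
Up to a null set its complement is a projection of a Borel set, so it is measurable. It depends only on $\xi(x)$ and $W^u(y)$. It is therefore a union of atoms of every $\xi\vee\zeta_{-j}$, and belongs to $\mathcal T$. Since $x\in S(x,y)$ almost surely,
$$0=\nu(E_B\cap\{x\in B\})=\int_{E_B}\mu_x^\xi(B)\,d\nu .$$
Thus $S(x,y)\cap\xi(x)$ is almost surely dense in the support of $\mu_x^\xi$. The ambient and intrinsic topologies agree on the relatively compact set $\xi(x)$. By Theorem 3.1, $S(x,y)$ is dense in a neighborhood of $x$ in $W^u(x)$.

Finally, $S(T\omega)=fS(\omega)$. By recurrence, the radius of this neighborhood is bounded below along a subsequence of the backward orbit. The forward images of those neighborhoods exhaust $W^u(x)$. ∎

## 4. Classification of all observables

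We use the following conditions on $f$. Neither involves a measure or an observable.

**N1** Let $p$ be fixed by $f_{U(C)}^m$ and $q$ by $f_{U(C')}^m$, for components $C,C'$ and $m\ge1$. If $D_Cf^m(p)$ and $D_{C'}f^m(q)$ have a common eigenvalue, then $C=C'$ and $p,q$ lie on the same orbit.

**N2** If $p$ is fixed by $f_{U(i)}^m$, then $Df_{U(i)}^m(p)$ has no nonzero invariant subspace contained in $\{v:v_i=0\}$.

Theorem A.1 shows that both are generic.

### 4.1. Pairs of periodic orbits

Let $\Gamma'\subset\Lambda_0\times\Lambda_0$ have diameter at most $\delta_0$. A *loop* is an orbit segment $\omega,\dots,T^{l-1}\omega$ with $\omega,T^l\omega\in\Gamma'$. A bi-infinite concatenation of loops gives two chains, and hence a pair of shadows. We always place the start of a loop at time zero.

**Proposition 4.1.** *Let $\nu$ be an ergodic joining with $\nu(Z)=1$, and let $Q$ be an open set with $\mu(Q)>0$. One can choose $\Lambda_0$ and $\Gamma'$, with $\nu(\Gamma')>0$, so that the shadows $(p,q)$ of every periodic concatenation of loops satisfy the following.*

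(a) *$p\in Q$. For upper sets $U,V$, each of the inclusions $K_U\subset K_h$ and $K_U\subset K_V$ holds at $p$ if and only if it holds almost everywhere.*

(b) *$D\Psi_h(p)E^u(p)\subset D\Psi_h(q)E^u(q)$.*

*Proof.* The observables in play are $\pi_U$ and $(\pi_U,h)$ for all upper sets $U$.

*Choice of $\Gamma'$.* Take $\mu(\Lambda_0)>1-\mu(Q)/2$. Let $\Omega$ be the set of pairs in $Z\cap((\Lambda_0\cap Q)\times\Lambda_0)$ that have typical coordinates and satisfy the conclusion of Lemma 3.6. It has positive measure. Choose $(x_*,y_*)\in\Omega$ in the support of $\nu|_\Omega$, and apply Lemma 3.3 to $h$ at $y_*$.

Take $\eta$ and a neighborhood $O'$ of $x_*$ small. By lower semicontinuity we can arrange that, for small $\delta$, the center of any disc attached to a chain point in $\Lambda_0\cap O'$ lies in $Q$, and that each observable in play has at least its almost sure rank on the tangent space there. Put $\Gamma=\Omega\cap(O'\times O)$, and let $\Gamma'$ be a base for $\Gamma$ of diameter at most $\delta\le\delta_1$. One more restriction on $\delta$ appears below.

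*An auxiliary chain.* Take a concatenation of period $m$ that starts at $\omega=(x,y)$. Let $D(p)$ and $D(q)$ be its discs at time zero. Let $(x_s,y_s)$ follow the true orbit of $\omega$ for $s<0$ and the concatenation for $s\ge0$. Denote its shadows by $\hat p,\hat q$ and its discs by $D_s,D_s'$. By Theorem 3.2(b,d), these discs lie in typical unstable manifolds, and
$$D_{jm}\to D(p),\qquad D'_{jm}\to D(q)\qquad\text{in }C^1\text{ as }j\to\infty .$$
By (1) and lower semicontinuity, each rank on $E^u(p)$ is at most its almost sure value. It therefore equals that value. This proves (a), since the inclusions in question are equalities between ranks.

*Matching the discs.* Let $\tau(s)$ be the distance from $s$ to the set of nonnegative times at which loops start. Both ends of each loop lie in $\Gamma'$. Hence consecutive visits $s<s'$ of $(x_s,y_s)$ to $\Gamma$ satisfy
$$L^{s'-s}\le M_2e^{\lambda\tau(s)/2}.\tag{5}$$

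Fix $t=jm\ge0$ and a small $r_1>0$. Let $z\in D_t\cap f^tS(\omega)$ satisfy $|z-f^t\hat p|<r_1$, and choose $w\in W^u(y)$ with $\Psi_h(f^tw)=\Psi_h(z)$. For $s\le t$ we have
$$G(f^sw)=G(f^{s-t}z),\qquad G(x_s)=G(y_s),\qquad t-s\ge\tau(s).$$
Theorem 3.2(a) now gives
$$\begin{aligned}|G(f^sw)-G(f^s\hat q)|&\le|G(f^{s-t}z)-G(x_s)|+|G(y_s)-G(f^s\hat q)|\\&\le M_3(r_1+\delta)e^{-\lambda\tau(s)},\end{aligned}$$
where $M_3$ depends only on $M_0$ and $G$. We choose $r_1$ and $\delta$ so that $M_1M_2M_3(r_1+\delta)\le\rho$. This choice does not depend on the concatenation.

By (5), Lemma 3.3 applies along the visits from the remote past to time $t$. It yields $w'\in D_t'$ with
$$\Psi_h(w')=\Psi_h(z),\qquad|w'-f^t\hat q|\le M_1|G(z)-G(f^t\hat q)|\le\rho .$$
The set $f^tS(\omega)$ is dense in $D_t$, the set $Z$ is closed, and $\rho<r/2$. Letting $j\to\infty$, we find that every $z\in D(p)$ with $|z-p|<r_1$ has a partner $w'\in D(q)$ such that
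$$\Psi_h(w')=\Psi_h(z),\qquad|w'-q|\le M_1|G(z)-G(q)|.\tag{6}$$

*Differentiation.* Take $z=p$ in (6) and iterate by $f^{-m}$. In the limit we get $\Psi_h(p)=\Psi_h(q)$. So $G(p)=G(q)$, and (6) gives $|w'-q|=O(|z-p|)$ in general.

For $v\in E^u(p)$, take points $z=p+\varepsilon v+o(\varepsilon)$ in $D(p)$. Along a subsequence, $(w'-q)/\varepsilon$ converges to some $v'\in E^u(q)$. Difference quotients in (6) then give $D\Psi_h(p)v=D\Psi_h(q)v'$. ∎

Among the upper sets $U$ with $K_U\subset K_h$, choose one that is minimal under inclusion. Such sets exist, since $K_U=0$ when $U$ contains every variable. Call a component $C\subset U$ *terminal* if $U\setminus C$ is an upper set. For terminal $C$, minimality gives $K_{U\setminus C}\not\subset K_h$, so $C$ is chaotic. Since $U$ is the union of the sets $U(C)$ over its terminal components, it is essential.

**Proposition 4.2.** *Assume N1. Let $C$ be a terminal component of this set $U$, and put $\pi=\pi_{U(C)}$. For every ergodic joining $\nu$ with $\nu(Z)=1$, there is $j\in\mathbb Z$ such that $\pi y=\pi f^jx$ for $\nu$-almost every $(x,y)$.*

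*Proof.* Use Proposition 4.1 with $Q=X$.

*Periodic pairs.* Let $(p,q)$ shadow a concatenation of period $m$, and let $\sigma$ be the shift on sequences. At both $p$ and $q$ we have $D\Psi_h\circ Df^m=\sigma^m\circ D\Psi_h$. By Proposition 4.1(a), the $\sigma^m$-invariant space
$$Y=D\Psi_h(p)K_{U\setminus C}(p)$$
is nonzero and is an equivariant quotient of $K_{U\setminus C}(p)/K_U(p)$. Taking $C$-coordinates embeds the latter space in $\mathbb R^C$, where the action is $D_Cf^m(p)$. Hence every eigenvalue of $\sigma^m|_Y$ is an eigenvalue of $D_Cf^m(p)$.

By Proposition 4.1(b), it is also an eigenvalue of $Df^m(q)$, and so of one of its diagonal blocks. Condition N1 shows that $\pi p$ and $\pi q$ lie on the same orbit. It remains to make the time shift independent of the concatenation.

*Homoclinic pairs.* Fix a loop $\mathsf a$, and let $\Pi$ be the common projected orbit of the shadows of $\cdots\mathsf{aaa}\cdots$. For a finite word $\mathsf b$ of loops, let $(z_{\mathsf b},w_{\mathsf b})$ shadow $\cdots\mathsf{aa}\,\mathsf b\,\mathsf{aa}\cdots$, with $\mathsf b$ starting at time zero. By Theorem 3.2(b), both projected orbits approach $\Pi$ in both time directions. In backward time the rate is independent of $\mathsf b$.

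Let $(p_N,q_N)$ shadow the periodic repetition of $\mathsf{ba}^N$. Then $p_N\to z_{\mathsf b}$. Every window of length less than $N$ in this periodic chain also occurs in the homoclinic chain. So the whole orbit of $q_N$ lies within $o(1)$ of the orbit of $w_{\mathsf b}$. Since $\pi p_N$ is on the orbit of $\pi q_N$, the point $\pi z_{\mathsf b}$ lies in the closure of the orbit of $\pi w_{\mathsf b}$. That closure is the orbit together with $\Pi$. Consequently,
$$\pi z_{\mathsf b}\notin\Pi\quad\Longrightarrow\quad\pi w_{\mathsf b}=\pi f^jz_{\mathsf b}\notin\Pi\ \text{ for some }j\in\mathbb Z.\tag{7}$$

*Typical pairs.* Choose $\omega\in\Gamma'$ whose forward orbit equidistributes for $\nu$ and returns to $\Gamma'$ infinitely often. Let $\mathsf c_N$ be its orbit segment up to the $N$th return. For any fixed $\mathsf b$, the pairs $(z_{\mathsf{bc}_N},w_{\mathsf{bc}_N})$ converge. Their limit is forward asymptotic to a time shift of $\omega$, so it also equidistributes for $\nu$.

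Since $C$ is chaotic, $\pi$ has positive rank, and $\pi_*\mu$ is not carried by a finite set. Therefore the points $\pi z_{\mathsf c_N}$ cannot all lie in $\Pi$. Fix a word $\mathsf b_0$ with $\pi z_{\mathsf b_0}\notin\Pi$, and put $\mathsf b=\mathsf b_0\mathsf a^l$ with $l$ large.

By (7) and Theorem 3.2(b), the points $\pi z_{\mathsf{bc}_N}$ and $\pi w_{\mathsf{bc}_N}$ stay a fixed distance from $\Pi$ for all $N$. By (7), they differ by a time shift $j_N$. The shifts are bounded, for otherwise one of the two points would be a remote preimage of the other, and hence close to $\Pi$. Pass to a subsequence with $j_N=j$. The closed invariant set $\{\pi y=\pi f^jx\}$ then contains the limit pair, which equidistributes for $\nu$. This set therefore has full measure. ∎

### 4.2. Observables and upper sets

**Theorem 4.3.** *Let $f\in\mathcal D^2$ satisfy N1, and let $\mu$ be a hyperbolic SRB measure. For every $C^1$ observable $h$, there is a unique essential upper set $U(h)$ with the following two properties.*

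(a) *$\pi_{U(h)}x$ is almost everywhere a measurable function of $(h(x),h(f^{-1}x),h(f^{-2}x),\dots)$.*

(b) *$\pi_{U(h)}$ determines $h$ up to finite ambiguity.*

*Moreover, a $C^1$ observable $g$ determines $h$ up to finite ambiguity if and only if $U(h)\subset U(g)$.*

*Proof.* Let $U$ be the minimal upper set chosen above. Since $K_U\subset K_h$, Proposition 3.5(a) gives (b).

For (a), let $C$ be a terminal component of $U$ and put $\pi=\pi_{U(C)}$. Let $\mu_x$ be the conditional measure of $\mu$ given $\Psi_h(x)$. The joining $\int\mu_x\times\mu_x\,d\mu(x)$ is carried by $Z$. Since $\mu$ is ergodic, almost all of its ergodic components are also joinings carried by $Z$. By Proposition 4.2, $\pi_*\mu_x$ is almost surely carried by the points $\pi f^jx$, $j\in\mathbb Z$. These points are distinct, because the ergodic measure $\pi_*\mu$ is not carried by a periodic orbit.

The weights $m_j(x)=\pi_*\mu_x(\{\pi f^jx\})$ are $f$-invariant. They are therefore constants $m_j$ with sum one. Suppose that $m_j>0$. For almost every $x$ there is then a point $y$ with these same weights such that $\mu_y=\mu_x$ and $\pi y=\pi f^jx$. This gives $m_{l+j}=m_l$ for all $l$, and summability forces $j=0$.

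Thus $h$ determines $\pi_{U(C)}$ for each terminal component $C$, and hence determines $\pi_U$. Proposition 3.5(b) gives (a).

If an essential upper set $V$ has both properties, then $K_V=K_h$ by Proposition 3.5(a). Uniqueness and the last assertion now follow from Lemma 2.3 and Proposition 3.5(a). ∎

The next corollary includes systems with no network structure, for which $\mathcal{IG}$ is complete.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $\mathcal{IG}$ be strongly connected. For every $C^1$ observable $h$ with infinitely many values on $\Lambda$, the map*
$$x\mapsto(h(f^{-t}x))_{t\ge0}$$
*is injective on a set of full measure. If $\mu$ is mixing, it suffices that $h$ be nonconstant on $\Lambda$. If $f$ extends to a real analytic diffeomorphism of $\mathbb R^n$ or $\mathbb T^n$, and $h$ is real analytic there, then finitely many delays suffice.*

*Proof.* The set $U(h)$ is either empty or everything. If it is empty, then $\Psi_h$ takes finitely many values almost surely. In that case $h(\Lambda)$ is finite and $h\circ f^m=h$ on $\Lambda$ for some $m\ge1$. For mixing $\mu$, this makes $h$ constant on $\Lambda$.

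In the analytic case, the ring of germs of analytic functions along $X\times X$ is Noetherian [6]. The ideal generated by the coordinates of $h(f^{-t}x)-h(f^{-t}y)$, $t\ge0$, is therefore generated by finitely many of them. If those vanish at a pair, so do all the others. ∎

We next identify $U(h)$ for a sensor attached to one variable.

**Theorem 4.5.** *Let $f\in\mathcal D^2$ satisfy N1 and N2, and let $\mu$ be a hyperbolic SRB measure. If $h(x)=\varphi(x_i)$ is $C^1$ and has infinitely many values on $\Lambda$, then $U(h)=U(i)^*$.*

*Proof.* Put $U=U(h)$. Since $K_{U(i)}\subset K_h=K_U$, Lemma 2.3 gives $U\subset U(i)$. As $U$ is essential, $U\subset U(i)^*$.

The set $U$ is nonempty, because $h(\Lambda)$ is infinite. So $h$ has positive rank, and the open set $Q=\{x:\varphi'(x_i)\ne0\}$ has positive measure. Apply Proposition 4.1 to $Q$ and the diagonal joining. We obtain a periodic point $p\in Q$, of period $m$, with
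$$K_U(p)\subset K_h(p)\subset\{v:v_i=0\}.$$
The projection of $K_U(p)$ to the variables in $U(i)$ is invariant under the derivative of $f_{U(i)}^m$, so it vanishes by N2. Thus $K_U(p)\subset K_{U(i)}(p)$. Proposition 4.1(a) and Lemma 2.3 give $U(i)^*\subset U$. ∎

### 4.3. Algorithm

Suppose that each variable is read by a real-valued sensor $h_i(x)=\varphi_i(x_i)$. The following procedure is cross-mapping in the limit of unlimited data and window length. It uses only the joint law of the readings, which is determined by any one orbit that equidistributes for $\mu$.

**Algorithm 1.**

1. For $i\ne j$, compute the optimal cross-mapping errors
$$\varepsilon_N(i,j)=\big\|h_j-E[h_j\mid h_i,\,h_i\circ f^{-1},\dots,h_i\circ f^{-N}]\big\|_{L^2(\mu)} .$$
2. Draw an edge $j\to i$ if $\varepsilon_N(i,j)\to0$ as $N\to\infty$.

**Corollary 4.6.** *Let $f\in\mathcal D^2$ satisfy N1 and N2, and let $\mu$ be a hyperbolic SRB measure. Suppose that each $h_i$ is $C^1$ and has infinitely many values on $\Lambda$.*

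1. *The sensor $h_i$ determines $h_j$ up to finite ambiguity if and only if $U(j)^*\subset U(i)$.*
2. *Algorithm 1 draws $j\to i$ whenever $j\in U(i)^*$ and $j\ne i$. It draws this edge only if $U(j)^*\subset U(i)$.*
3. *If every component is chaotic, the output is the transitive closure of $\mathcal{IG}$, without self-loops.*

*Proof.* The first statement combines Theorems 4.3 and 4.5. By martingale convergence, $\varepsilon_N(i,j)\to0$ exactly when $h_j$ is a function of the past of $h_i$. This holds for $j\in U(i)^*$ by Theorem 4.3(a), and it implies that $h_i$ determines $h_j$. This proves the second statement. If every component is chaotic, both of its conditions reduce to $j\in U(i)$. ∎

## 5. Examples

The hypotheses hold for many networks. Suppose that each component carries a hyperbolic toral automorphism compatible with its edges. Every $f\in\mathcal D^2$ that is $C^1$ close to the product is Anosov and has a hyperbolic SRB measure for which all components are chaotic. By Theorem A.1, Corollary 4.6(3) applies to a residual subset of this open set. We now give a nonuniformly hyperbolic example, and then show the limits of the results.

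### 5.1. Hénon example

**Proposition 5.1.** *For $(a,b)$ outside a countable union of algebraic curves, the Hénon map $(x,y)\mapsto(1-ax^2+y,\,bx)$ satisfies N1.*

*Proof.* For $ab\ne0$, the substitution $z=-ax$ gives the recursion $z_{t+1}=z_t^2-a+bz_{t-1}$. The graph has one component and the Jacobian determinant is a nonzero constant. So two orbits of period $m$ with a common multiplier have monodromy matrices with the same trace.

Let $V$ be the complex algebraic set of tuples $(a,b,z,z')$ in which $z,z'$ are $m$-periodic solutions with equal traces. The number $R=\max_t|z_t|$ satisfies
$$R^2\le|a|+(1+|b|)R,$$
and likewise for $z'$. Hence the projection of $V$ to the parameter plane is proper with finite fibers. Each irreducible component projects onto an algebraic set. It suffices to show that on a component $W$ projecting onto $\mathbb C^2$, the solution $z'$ is a shift of $z$.

Such a component contains an irreducible curve that projects onto the line $b=0$. On this curve the trace is $\prod_t2z_t$. It tends to infinity with $a$, since $|z_t|^2\ge|a|-R$ and $R=O(|a|^{1/2})$. The trace is thus a proper nonconstant regular function on the curve, so it has a zero.

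At that zero, both orbits of $z\mapsto z^2-a$ pass through $0$, so $z'$ is a shift of $z$. The monodromy there has only zero eigenvalues. By the implicit function theorem, the periodic solution continues uniquely to nearby parameters. Hence the same shift relation holds on a nonempty open subset of $W$, and by irreducibility on all of $W$. ∎

Benedicks and Young [3] constructed hyperbolic SRB measures for a positive-measure set of Hénon parameters. For almost every parameter in that set, Corollary 4.4 applies to all $C^1$ observables with infinitely many values on the support. For each such polynomial observable, a finite delay map is almost surely injective.

### 5.2. Limits of the results

Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbb T^2$, with expanding eigenvalue $\kappa$.

*Condition N1 cannot be omitted.* For $A$ and $h=\cos2\pi x_1$, the points $x$ and $-x$ have the same series.

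*The null set and the infinite window are needed.* Take any small perturbation of $A$ satisfying N1, and a smooth bump function $h$ whose support misses two periodic orbits. Corollary 4.4 applies. Yet the series does not separate those orbits, and every finite delay map is constant on an open set.

*Finite ambiguity is needed.* Take the product of such a perturbation with a second component that has an attracting orbit of period four. An observable that records only the parity of the phase on this orbit is nonconstant, but determines no nonempty upper set. This persists under admissible perturbations.

*Hölder regularity is not enough.* Fix $0<\alpha<1$ and take the complete graph on four variables. Let $f=f_0+\psi$ be a $C^2$ map that is $C^1$ close to $f_0=A\oplus A$. Split $\psi=\psi^u+\psi^s$ along the eigenspaces of $f_0$. The conjugacy from $f$ to $f_0$ is
$$\Phi=\mathrm{id}+\sum_{t\ge0}\kappa^{-t-1}\psi^u\circ f^t-\sum_{t\ge1}\kappa^{1-t}\psi^s\circ f^{-t}.$$
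It is $\alpha$-Hölder as soon as $\operatorname{Lip}(f^{\pm1})^\alpha<\kappa$, which holds near $f_0$. The function $h=\cos2\pi\Phi_1$ has infinitely many values on $\Lambda=\mathbb T^4$. Its series factors through one copy of $A$, so it has entropy at most $\log\kappa$. By Pesin's formula, the SRB measure has entropy close to $2\log\kappa$, so $h$ does not determine the state. Corollary 4.4 therefore fails for $\alpha$-Hölder observables on an open set of maps.

## 6. Discussion

In [5], the upper sets index the reconstructions obtained from well-chosen observables. Under N1, and for a hyperbolic SRB measure, Theorem 4.3 shows that no other reconstructions occur, up to finite ambiguity. The equivalence classes of $C^1$ observables form a finite lattice, isomorphic to the lattice of upper sets of the chaotic components. That lattice can thus be defined without reference to the coordinates of the network. A system of positive entropy has many other measurable factors, but in the strongly connected case no proper factor carries a $C^1$ function with infinitely many values on the support.

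Both hypotheses of [5] acquire concrete counterparts in this setting. Genericity of a sensor is replaced by the requirement that its readings take infinitely many values. Full resolution, understood up to finite ambiguity, holds exactly when every component is chaotic, by Lemma 2.3 and Proposition 3.5.

We give no rate for the errors in Algorithm 1. We also do not claim that the cross maps are continuous, so our results bear on prediction as in [20] more directly than on the continuity test used in [5]. Lipschitz observables, noninvertible maps, and measures with zero exponents, including those of autonomous flows, are not covered.

## Appendix A. Genericity of N1 and N2

**Theorem A.1.** *For every graph $\mathcal{IG}$ and every $2\le\ell\le\infty$, conditions N1 and N2 hold on a residual subset of $\mathcal D^\ell$. If $X$ is a box, they are also prevalent, in the sense of [9], among admissible $C^\ell$ maps.*

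*Proof.* For N1, fix $m,C,C'$. A *configuration* consists of points $p^t$ in the variables $U(C)$ and points $q^t$ in the variables $U(C')$, for $t\in\mathbb Z/m$. Its *pattern* records, for each variable $i$, which of the points having an $i$th coordinate agree in that coordinate.

Among those points, let $a_i$ be the number of distinct $i$th coordinates. Let $b_i$ be the number of distinct *inputs*, that is, projections to $I(i)$. Both numbers depend only on the pattern, and $b_i\ge a_i$ because $i\in I(i)$. The configurations with a given pattern form a manifold $\Sigma$ of dimension $\sum_ia_i$.

Let $E$ be a finite-dimensional space of admissible polynomial maps, trigonometric on the torus. Choose its degree so large that the values and gradients of each coordinate can be prescribed independently at any $2m$ distinct inputs. Fix an admissible $f$, and let $\mathcal M\subset E\times\Sigma$ consist of the pairs for which the configuration is a pair of periodic orbits of $f+e$.

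If the pattern assigns different outputs to equal inputs, then $\mathcal M$ is empty. Otherwise the orbit conditions are $\sum_ib_i$ independent affine equations on $e$, read modulo one on the torus. Thus $\mathcal M$ is a manifold with
$$\dim\mathcal M=\dim E-\sum_i(b_i-a_i).$$
On each affine piece of a fiber over $\Sigma$, the gradients at the distinct inputs can still be chosen freely. If some $b_i>a_i$, the projection of $\mathcal M$ to $E$ is a null set.

Suppose that $b_i=a_i$ for all $i$. Then two points that agree in the variable $i$ agree on $I(i)$, and by induction on all of $U(i)$. A violation of N1 makes the resultant of the characteristic polynomials of the two block monodromies vanish. This resultant is a polynomial in the free gradients, and we check that it is not identically zero.

- If $C\ne C'$, take every $C$-block to be twice the identity and every $C'$-block to be three times the identity.
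- If $C=C'$ and the orbits are distinct, they share no input of any variable in $C$. Take twice the identity along one orbit and three times the identity along the other.

By Fubini's theorem, the violations form a null subset of $\mathcal M$. Since $\dim\mathcal M=\dim E$, their projection to $E$ is null.

For N2, use the same construction with one orbit in the variables $U(i)$. If $B$ is its monodromy, N2 fails exactly when the $i$th rows of $B^0,\dots,B^{|U(i)|-1}$ are linearly dependent. We must show that their determinant is a nonzero polynomial in the gradients.

Choose a spanning tree of $U(i)$ directed toward $i$. Let $B_0$ have distinct positive diagonal entries, entry one for each tree edge, and zeros elsewhere. The eigenvector for the $j$th diagonal entry is nonzero at every vertex on the path from $j$ to $i$. Take every Jacobian along the orbit equal to $B_0$. Then $B=B_0^m$ has simple spectrum, and each of its eigenvectors has a nonzero $i$th coordinate. So the determinant is nonzero, and again the violations project to a null subset of $E$.

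Finally, exhaust each $\Sigma$ by compact sets. The maps with a violation in one such compact set form a closed set. It meets every translate of $E$ in a null set, so it is nowhere dense and, for a box, shy. There are only countably many of these sets. ∎
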